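\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\O{\mathsf{O}}
\def\SO{\mathsf{SO}}
\def\T{\mathsf{T}}
\def\der{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\z{\mathbf{z}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\Lip{\mathrm{Lip}}
\def\wt{\widetilde}
\DeclareMathOperator{\cas}{cas}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\title{Two datasets, many conformations: Method of double moments for radially independent ensembles in cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

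\begin{document}
\maketitle

\begin{abstract}
The method of double moments reconstructs a molecule in cryo-electron microscopy from the second moments of two datasets, one with uniform orientations and one with an unknown viewing distribution. Its original guarantee concerns a single bandlimited structure and exact moments. We show that the same two moments can determine an entire distribution of conformations, discrete or continuous, without a bandlimit. We prove uniqueness among ensembles with linearly independent radial functions and analytic viewing densities, provided that the viewing densities in the second dataset have no rotational symmetry and that no two conformations share one up to rotation. For finitely many conformations this criterion is also necessary. Under the criterion and a quantitative form of radial independence, which holds almost surely in a Gaussian perturbation model, a non-iterative polynomial-time algorithm estimates the conformational distribution to Wasserstein error $\epsilon$ from $(1+\sigma^4)\,\mathrm{poly}(1/\epsilon)$ images of noise level $\sigma$. The polynomial depends on the ensemble. The power $\sigma^4$ is optimal, and it rises to at least $\sigma^6$ for finite ensembles in this class that violate the criterion.
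\end{abstract}

\section{Introduction}\label{sec:intro}

Single-particle cryo-electron microscopy (cryo-EM) infers the 3-D structure of a molecule from noisy projections of many copies, each frozen in an unknown orientation. The copies are rarely identical. A flexible molecule occupies a distribution of conformations, and this distribution is often the object of biological interest \cite{toader}.

When the noise level $\sigma$ is high, neither the orientation nor the conformation of an individual particle can be estimated. The number of images needed is then governed by the lowest moment order that identifies the model: order $k$ costs about $\sigma^{2k}$ images \cite{aps,bbk}. Kileel, Mickelin, Singer and Xu \cite{modm} showed that order two suffices if one has a uniformly oriented dataset and a second dataset with an unknown, generic viewing distribution. Their theorem for this \emph{method of double moments} treats one rigid molecule of finite angular bandlimit, with linearly independent radial functions. Their algorithm is supported by experiments.

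This paper shows that the two moments can determine much more. Under an infinite-dimensional form of the same independence assumption, and an explicit condition on the viewing distributions, they determine every conformation and its probability. The conformations may form a nonlinear continuum of any finite dimension. Under a quantitative form of the assumption, the reconstruction is also stable and computable in polynomial time.

The mechanism is as follows. The uniform dataset identifies the $L^2$ space of pairs (conformation, direction), together with the spherical Laplacian, up to an unknown orthogonal change of basis. The second dataset supplies one multiplication operator in the same basis. The double commutator of the Laplacian with two multiplication operators is again a multiplication operator, so the data generate a commuting family. Under our condition, the joint spectrum of this family separates the conformations and the lines through the origin of Fourier space. Diagonalizing it recovers the ensemble one line at a time.

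Sections~\ref{sec:notation}--\ref{sec:contrib} fix the model, discuss earlier work and list the results. Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:algorithm} describes the algorithm, Section~\ref{sec:unique} proves uniqueness, and Section~\ref{sec:stability} gives the finite-sample guarantee and the lower bounds. Section~\ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

\subsection{Notation}\label{sec:notation}

The measures $\der\omega$ on the sphere $S^2$ and $\der R$ on $\SO(3)$ have mass one. We write $\cas=\cos+\sin$, $(a)_+=\max\{a,0\}$ and $[A,B]=AB-BA$. The Legendre polynomials are $P_\ell$. The norm $\|f\|_{\Lip}$ is the supremum norm plus the Lipschitz constant, and $W_1$ is the 1-Wasserstein distance. A \emph{best rank-$k$ factor} of a square matrix $M$ is a matrix $Z$ with $k$ columns that minimizes $\|M-ZZ^\T\|_F$. For a positive integer $K$, we use the radial grid
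\[
\cR_K=K^{-1}\Z\cap[-K,K].
\]
The positive constants $C$ and $c$ may change from line to line.

\subsection{Image formation model}\label{sec:model}

An \emph{ensemble} $\cE=(T,\mu,\Phi,\rho)$ consists of the following objects, all unknown.
\begin{itemize}
\item A conformation space $T\subset[0,1]^d$, $d\ge1$, which is a finite union of closed boxes, and a probability measure $\mu$ with support $T$. Boxes may be degenerate, so rigid molecules and finite mixtures are included.
\item Potentials $\Phi_t:\R^3\to\R$, for $t\in T$, supported in the unit ball. The map $(t,\z)\mapsto\Phi_t(\z)$ is Lipschitz, and every conformation has mass $\int\Phi_t=1$.
\item A nonnegative function $\rho_t(v)$ on $T\times S^2$, real-analytic in a neighborhood of this set, with $\rho_t(-v)=\rho_t(v)$ and $\iint\rho_t(v)\,\der v\,\der\mu(t)=1$.
\end{itemize}
An image is observed on the unit disc and equals
\begin{equation}\label{eq:image}
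I(z_1,z_2)=\int_\R\Phi_t(R\z)\,\der z_3+\sigma\,\varepsilon(z_1,z_2),
\end{equation}
where $\varepsilon$ is standard Gaussian white noise and $\sigma$ is known. Each dataset contains $N$ independent images. The latent pair $(t,R)$ has law
\[
\der\mu(t)\,\der R\quad\text{in dataset 1},\qquad
\rho_t(Re_3)\,\der\mu(t)\,\der R\quad\text{in dataset 2}.
\]
Thus dataset 2 is in-plane uniform and chirality invariant, as in \cite{modm}. Its viewing distribution may depend on the conformation. Its populations may also differ from those of dataset 1, since $\int\rho_t$ need not equal one. We ignore shifts and the contrast transfer function.

Replacing $(\Phi_t,\rho_t)$ by $(\Phi_t\circ g,\rho_t\circ g)$, with $g\in\O(3)$ depending on $t$, does not change the images in law. We write $[\Phi_t,\rho_t]$ and $[\Phi_t]$ for classes under this action. Two ensembles are \emph{equivalent} if they induce the same law of $[\Phi_t,\rho_t]$, for $t\sim\mu$. The \emph{conformational distribution} is the law of $[\Phi_t]$. Wasserstein distances between such laws refer to the metric $\min_{g\in\O(3)}\|\Phi-\Phi'\circ g\|_{L^2(\R^3)}$.

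\subsection{Existing methods}\label{sec:existing}

\paragraph{Method of moments.}
Under uniform orientations, the second moment determines each spherical harmonic block of a structure up to an orthogonal matrix \cite{kam}. The ambiguity can be resolved by third moments at a cost of $\sigma^6$ images; see \cite{provable} for a constructive result in a shell model, and \cite{liu} for a smoothed analysis without projection. It can also be resolved by sparsity \cite{sparse}.

Non-uniform distributions offer another route. For cyclic shifts, Abbe et al.\ \cite{abbe} showed that aperiodic distributions lower the sample complexity from $\sigma^6$ to $\sigma^4$. Our criterion is a cryo-EM counterpart of theirs. For bandlimited cryo-EM, Sharon et al.\ \cite{sharon} invert two moments efficiently when the distribution is known and totally non-uniform, and obtain finite lists of solutions in other cases. Bendory et al.\ \cite{bendory} give a provable second-moment algorithm for unknown distributions on $\SO(3)$ without projection, and pose the extension to cryo-EM as an open question. The closest work is \cite{modm}. From it we take the two-dataset design and the idea of expressing the second moment of dataset 2 in Kam's coordinates for dataset 1.

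\paragraph{Heterogeneity.}
Covariance methods estimate the principal components of an ensemble from known orientations \cite{kks}. Finite mixtures with unknown orientations are studied through third moments in \cite{bbk}. See \cite{toader} for a survey. We know of no earlier result that identifies a continuous conformational distribution from second moments with unknown orientations.

\paragraph{Related techniques.}
Joint diagonalization of covariances from several conditions is classical in source separation \cite{pham}. Our commutator identity is the carr\'e du champ \cite{bgl}, and Lemma~\ref{lem:words} uses differential invariants in the manner of Cartan's equivalence method \cite{olver}. Arendt, Biegert and ter Elst \cite{arendt} obtain isometries from order isomorphisms that intertwine heat semigroups. Here no order structure is given, and one multiplication operator takes its place.

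\subsection{Contributions}\label{sec:contrib}

Assumption~\ref{ass} defines radial independence (R), its quantitative form (R$+$), and a separation condition (S). The last says that each $\rho_t$ has no rotational symmetry and that no two of them are congruent.
\begin{itemize}
\item \textbf{Uniqueness.} Among ensembles satisfying (R), the two moments determine every ensemble that satisfies (S). For finite $T$, condition (S) is necessary and sufficient (Theorem~\ref{thm:unique}). In particular, a rigid molecule satisfying (R) is determined exactly when its analytic viewing density has no rotational symmetry.
\item \textbf{Algorithm.} Under (R$+$) and (S), the conformational distribution can be estimated to error $\epsilon$ with $(1+\sigma^4)\,\mathrm{poly}(1/\epsilon)$ images and operations, where the polynomial depends on the ensemble (Theorem~\ref{thm:stable}). Condition (R$+$) holds almost surely for a Gaussian perturbation, of any size, of any spatially smooth ensemble (Proposition~\ref{prop:generic}).
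\item \textbf{Lower bounds.} The power $\sigma^4$ cannot be improved. Finite ensembles that satisfy (R) but not (S) need at least order $\sigma^6$ images (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Preliminaries}\label{sec:setup}

\subsection{Representation of structure}

Let $X=T\times S^2$, with measure $\der\mu\,\der\omega$, and let $H=L^2(X)$. For $x=(t,\omega)$ we write $-x=(t,-\omega)$. The even and odd parts of a function are $f^+$ and $f^-$. The gradient $\nabla$ and the Laplacian $\Delta$ act on $\omega$ only. Let $\Pi_\ell$ be the projection onto $H_\ell=\ker(\Delta+\ell(\ell+1))$, and set
\[
\Lambda=1-\Delta,\qquad H^\infty=\{f\in H:\Lambda^kf\in H\text{ for all }k\}.
\]
We describe the structures by the shells of their Hartley transform, a real form of the Fourier transform:
\begin{equation}\label{eq:shell}
F_r(t,\omega)=\int_{\R^3}\Phi_t(\z)\cas(r\,\omega\cdot\z)\,\der\z,\qquad r\in\R.
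\end{equation}
These functions are uniformly bounded, $F_0=1$, and $F_{-r}(x)=F_r(-x)$.

\subsection{Representation of rotation distribution}

Let $u(t,\omega)=u_t(\omega)$ be the average of $\rho_t$ over the great circle perpendicular to $\omega$. This is the Funk transform. It commutes with $\O(3)$ and is injective on even functions. The function $u$ is even, nonnegative and analytic.

We define a sequence of even analytic functions, called \emph{words}. The first is $w_1=1/(1+u^2)$. The others are the functions $\nabla w_i\cdot\nabla w_j$ with $i\le j$, listed in order of increasing $j$ and then $i$. Thus
\[
w_2=|\nabla w_1|^2,\qquad w_3=\nabla w_1\cdot\nabla w_2,\qquad w_4=|\nabla w_2|^2.
\]
The function $J=w_2w_4-w_3^2\ge0$ vanishes exactly where $\nabla w_1$ and $\nabla w_2$ are linearly dependent. If we identify functions with multiplication operators, the product rule gives $[\Delta,w]=2\nabla w\cdot\nabla+(\Delta w)$. Hence
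\begin{equation}\label{eq:comm}
\nabla w_i\cdot\nabla w_j=\tfrac12\big[[\Delta,w_i],w_j\big]\qquad\text{on }H^\infty.
\end{equation}

\subsection{Analytic expressions for moments}

By the slice theorem, the Hartley transform of a clean image at $r(\cos\psi,\sin\psi)$ is $F_r(t,\cos\psi\,Re_1+\sin\psi\,Re_2)$. By in-plane uniformity, the second moment of dataset $i$ is equivalent to the function
\[
m^{(i)}(r,r',\psi)=\E\big[F_r(t,Re_1)\,F_{r'}(t,\cos\psi\,Re_1+\sin\psi\,Re_2)\big],\qquad\psi\in[0,\pi].
\]
The case $r=0$ gives the first moment. Averaging the corresponding products over the noisy images, and subtracting the known noise covariance, gives an unbiased estimate $\wt m^{(i)}(r,r',\psi)$. Its variance is at most $C(1+\sigma^4)/N$, uniformly in $r,r',\psi$.

Define operators on $H$ by
\[
(B_\psi f)(t,\omega)=\int_{e\perp\omega}\rho_t(\omega\times e)\,f(t,\cos\psi\,\omega+\sin\psi\,e)\,\der e,
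\]
where $\der e$ is the uniform probability measure on the great circle. Fix a smooth probability density $\chi$ supported in $[1,2]$. For $0<\gamma\le1$, put $\chi_\gamma(\psi)=\chi(\psi/\gamma)/\gamma$ and $B=\int\chi_\gamma(\psi)B_\psi\,\der\psi$.

\begin{proposition}\label{prop:moments}
The operators $B_\psi$ are symmetric, preserve parity, and satisfy $m^{(2)}(r,r',\psi)=\langle F_r,B_\psi F_{r'}\rangle$. Moreover,
\begin{align}
C_\ell(r,r')&:=\frac{2\ell+1}{2}\int_0^\pi m^{(1)}(r,r',\psi)P_\ell(\cos\psi)\sin\psi\,\der\psi=\langle\Pi_\ell F_r,\Pi_\ell F_{r'}\rangle,\label{eq:kam}\\
G(r,r')&:=\int_0^\pi m^{(2)}(r,r',\psi)\chi_\gamma(\psi)\,\der\psi=\langle F_r,BF_{r'}\rangle.\label{eq:G}
\end{align}
We have $\|B\|\le C$ and $\|Bf-uf\|_\infty\le C\gamma\|f\|_{\Lip}$. The operator $B$ maps $H$ into $H^\infty$, and for each integer $k\ge0$ there is $C$ with
\begin{equation}\label{eq:smoothing}
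\|\Lambda^kB\Lambda^k\|\le C\gamma^{-C},\qquad\|\Lambda^kBf\|_{\Lip}\le C\gamma^{-C}\|f\|_{\Lip}.
\end{equation}
\end{proposition}

Equation \eqref{eq:kam} is Kam's formula. The proofs for this section are in Appendix~\ref{app:A}.

\subsection{Formal problem statement}

\begin{assumption}\label{ass}
Each result specifies which of the following conditions it uses.
\begin{description}
\item[(R)] \emph{Radial independence.} If $f\in H^\infty$ and $\langle f,F_r\rangle=0$ for all $r$, then $f=0$.
\item[(R$+$)] \emph{Quantitative radial independence.} There are an integer $s\ge0$ and constants $C,c$ such that, for every $K$ and every Lipschitz $f$ on $X$, some $\alpha\in\R^{\cR_K}$ satisfies
\[
|\alpha|\le CK^C\|f\|_{\Lip},\qquad
\sup_{t\in T}\Big\|\Lambda^{-s}\Big(f-\sum_r\alpha_rF_r\Big)(t,\cdot)\Big\|_{L^2(S^2)}\le CK^{-c}\|f\|_{\Lip}.
\]
\item[(S)] \emph{Separation.} If $\rho_{t'}\circ g=\rho_t$ with $g\in\SO(3)$, then $t'=t$ and $g=I$.
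\end{description}
\end{assumption}

\begin{problem}
Given $m^{(1)}$ and $m^{(2)}$, or their estimates, recover the conformational distribution.
\end{problem}

Expand $F_r(t,\omega)=\sum A_{\ell m}(r,t)Y_{\ell m}(\omega)$ in real spherical harmonics. Condition (R) says that the functions $r\mapsto A_{\ell m}(r,t)$ satisfy no linear relation whose coefficients are square-integrable in $t$ and decay rapidly in $\ell$. It is the analogue, for infinitely many degrees and conformations, of the independence assumed in \cite{modm}. Condition (R$+$) implies (R): an element of $H^\infty$ orthogonal to all $F_r$ is, by letting $K\to\infty$, orthogonal to all Lipschitz functions.

Both conditions hold in the following random model. Let $\zeta\ne0$ be a smooth radial function and $\kappa$ a radial $C^3$ function, both supported in the ball of radius $1/2$. Suppose that $\int\kappa=0$ and that the Hartley transform of $\kappa$ satisfies $|\widehat\kappa(r)|\ge r^{-C}$ for large $r$. The Laplacian of a sufficiently smooth Wendland function is an example \cite[Ch.~10]{wendland}. Let $\Psi_j$, $j\in\Z^d$, be independent copies of $\kappa*(\zeta\dot W)$, where $\dot W$ is white noise on $\R^3$. Each $\Psi_j$ is a Gaussian version of Wilson's model of randomly placed atoms \cite{wilson}.

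\begin{proposition}\label{prop:generic}
Let $\Phi^0_t$ be potentials as in Section~\ref{sec:model}, with $\sup_t\|\Phi^0_t\|_{C^k}<\infty$ for all $k$. For every $\eta>0$, the potentials
\[
\Phi_t=\Phi^0_t+\eta\sum_{j\in\Z^d}(1+|j|)^{-2d-2}\cas(j\cdot t)\,\Psi_j
\]
almost surely satisfy the conditions of Section~\ref{sec:model} and \textup{(R$+$)}.
\end{proposition}

\begin{remark}[Scope of (R)]
Condition (R) excludes symmetric molecules, exact finite sums of spherical atoms, and angularly bandlimited molecules. Our theorems therefore do not contain the bandlimited theorem of \cite{modm}. For continuous $T$ the condition is strong, because a single radial variable must resolve both conformation and direction. In Proposition~\ref{prop:generic}, fine and coarse spatial details of the perturbation vary with $t$ at the same rate. We do not claim (R) for families obtained by deforming one density.
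\end{remark}

\begin{remark}[Examples of (S)]
Let $h_\ell$ denote nonzero spherical harmonics of degree $\ell$. Choose the quadratic form $h_2$ with distinct eigenvalues, and choose $h_4$ invariant under none of the three half-turns that fix $h_2$. For small $\delta>0$, the density $\bar\rho=1+\delta(h_2+h_4)$ has no rotational symmetry. So, for a rigid molecule, anisotropy of degree four suffices at all resolutions. Condition (S) also holds for $\rho_t=p(t)\bar\rho$ with $p$ injective. Here orientation is independent of conformation, and the second experiment changes the populations. In any dimension $d$, it holds for $\rho_t=\bar\rho+\delta\sum_{i=1}^d(1+t_i)h_{4+2i}$.
\end{remark}

\section{Algorithm: Double Moments for Ensembles}\label{sec:algorithm}

The algorithm takes the estimates $\wt m^{(1)},\wt m^{(2)}$, an integer accuracy parameter $n$, and two tuning integers $q$ and $m$. It is not given $T$, $d$ or the number of conformations. Put $n_j=n^{m^j}$ and
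\begin{equation}\label{eq:scales}
\beta=1/n_2,\quad h=1/n_3,\quad L=n_4,\quad\gamma=1/n_5,\quad K=n_6,\quad\lambda=1/n_7.
\end{equation}
The only purpose of these choices is to separate the scales. A tilde marks a quantity computed from data.

\subsection{Step 1: Kam's coordinates and one multiplication operator}

On the grid $\cR_K$, compute matrices $\wt C_\ell$, for $\ell\le K^2$, and $\wt G$ from \eqref{eq:kam} and \eqref{eq:G}. Use the estimated moments and Riemann sums with $n_8$ equally spaced nodes. Symmetrize these matrices, and replace each $\wt C_\ell$ by its positive part.

Stack the square roots $\wt C_\ell^{1/2}$ vertically into a matrix $\wt A$. Its column $r$ represents $F_r$ in an unknown orthonormal system. Let $D$ be the diagonal matrix equal to $-\ell(\ell+1)$ on block $\ell$, and set
\begin{equation}\label{eq:U}
\wt Z=(I-D)^{-2q}\wt A\,\big(\wt A^\T(I-D)^{-2q}\wt A+\lambda I\big)^{-1},\qquad\wt U=\wt Z\wt G\wt Z^\T.
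\end{equation}
This is a regularized inversion of \eqref{eq:G}. The matrix $\wt U$ represents multiplication by $u$.

\subsection{Step 2: Commutators and localization}

Let $D_L$ equal $D$ on the blocks $\ell\le L$ and zero on the others. Put $\wt W_1=(I+\wt U^2)^{-1}$. For $2\le k\le q$ with $w_k=\nabla w_i\cdot\nabla w_j$, put
\[
\wt W_k=\tfrac12\big[[D_L,\wt W_i],\wt W_j\big].
\]
All these matrices are symmetric. Fix a smooth $\theta\ge0$, supported in $[-1,1]$, with $\sum_{j\in\Z}\theta(z-j)=1$. For $y\in h\Z^q\cap[-1/h,1/h]^q$, the matrix
\[
\wt\Theta_y=\prod_{i=1}^q\theta\Big(\frac{\wt W_i-y_iI}{h}\Big)
\quad\text{represents the function}\quad
\theta_y=\prod_{i=1}^q\theta\Big(\frac{w_i-y_i}{h}\Big).
\]

\subsection{Step 3: Recover the radial lines}

For $x\in X$ define the vector $\Xi(x)=(\mathbf a,\mathbf b,\mathbf f)$ by
\[
\mathbf a=(\Pi_0F_r(x))_{r\in\cR_{n_1}},\qquad
\mathbf b=(\Pi_1F_r(x))_{r\in\cR_n},\qquad
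\mathbf f=(F_r(x))_{r\in\cR_n}.
\]
Here $\mathbf a=\mathbf a(t)$ will label the conformation. The part $\mathbf b$ equals $b_t\omega$ for a matrix $b_t$ with three columns, and will label the direction.

Each coordinate of $\Xi^+$ or $\Xi^-$ is a sum of $\Pi_\ell F_r$ over a set of degrees $\ell$. Represent it by column $r$ of $\wt A$ with the other blocks set to zero. Collect these columns in matrices $\wt\Xi^\pm$, and let $\wt1$ be the column $r=0$ of $\wt A$. Compute
\begin{equation}\label{eq:local}
\wt p_y=\wt1^\T\wt\Theta_y\wt1,\qquad
\wt v_y=(\wt\Xi^+)^\T\wt\Theta_y\wt1,\qquad
\wt M_y=(\wt\Xi^-)^\T\wt\Theta_y\wt\Xi^-.
\end{equation}
Discard every $y$ with $\wt p_y<h^{2q+1}$. For the others, let $\wt o_y$ be a best rank-one factor of $\wt M_y/\wt p_y$. Let $\wt\nu$ be the probability measure that gives each of the two points $\wt v_y/\wt p_y\pm\wt o_y$ a mass proportional to $\wt p_y$. (If no $y$ remains, return the zero volume.)

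\subsection{Step 4: Assemble the volumes}

Consider an atom of $\wt\nu$ with first component $\mathbf a_0$. Reweight $\wt\nu$ by $(1-|\mathbf a-\mathbf a_0|/\beta)_+$, normalize, and write $\E_0$ for the resulting expectation. Let $\wt b$ be a best rank-three factor of $3\,\E_0[\mathbf b\mathbf b^\T]$, with pseudoinverse $\wt b^\dagger$. For $r\in\cR_n$ set
\begin{equation}\label{eq:output}
\wt F(r,\omega)=\frac{\E_0\big[\mathbf f_r\,(1-n^2|\wt b^\dagger\mathbf b-\omega|)_+\big]}{\E_0\big[(1-n^2|\wt b^\dagger\mathbf b-\omega|)_+\big]},
\end{equation}
with $0/0=0$ and values clipped to $[-n,n]$. Define a volume by its Hartley transform: at $r\omega$ with $0\le r\le n^{1/3}$ use \eqref{eq:output} at the nearest grid radius, and use zero beyond. The output is the distribution of these volumes when the atom is drawn from $\wt\nu$.

\subsection{Computational complexity}

For fixed $q$ and $m$, all matrix sizes and the number of points $y$ are polynomial in $n$. The images are read once. The cost is $N\,\mathrm{poly}(n)$ evaluations of image transforms and real arithmetic operations, together with $\mathrm{poly}(n)$ symmetric eigendecompositions of polynomial size.

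\section{Uniqueness Theorem}\label{sec:unique}

We first consider exact moments. Primes refer to a second ensemble $\cE'$, whose conformation space may differ from $T$.

\begin{theorem}\label{thm:unique}
Let $\cE$ satisfy \textup{(R)}.
\begin{enumerate}
\item[(a)] Suppose that $\cE$ satisfies \textup{(S)}. Let $\cE'$ have the same moments $m^{(1)}$ and $m^{(2)}$. If $\cE'$ satisfies \textup{(R)}, or if $|T'|\le|T|<\infty$, then $\cE'$ is equivalent to $\cE$.
\item[(b)] Suppose that $T$ is finite and \textup{(S)} fails. Then some ensemble $(T,\mu,\Phi',\rho)$ satisfying \textup{(R)} has the same two moments and a different conformational distribution.
\end{enumerate}
\end{theorem}

Part (a) does not assume (S) for $\cE'$. For a rigid molecule, it gives uniqueness among all rigid molecules of the model.

If orientation is independent of conformation and the populations do not change, then (S) fails as soon as there are two conformations. We can still say exactly what the moments determine.

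\begin{proposition}\label{prop:cov}
Let $\cE$ and $\cE'$ satisfy \textup{(R)}, with $\rho$ and $\rho'$ independent of $t$. Suppose that $\rho$ has no rotational symmetry. Then the two moments agree if and only if, after one rotation of $\cE'$, we have $\rho'=\rho$ and, for both signs,
\[
\int\Phi_t^\pm\otimes\Phi_t^\pm\,\der\mu=\int(\Phi'_t)^\pm\otimes(\Phi'_t)^\pm\,\der\mu'.
\]
\end{proposition}

The proofs use two lemmas. The first is geometric and is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:words}
Let $u$ and $u'$ be nonnegative analytic functions on $S^2$, with words $w_i$ and $w'_i$.
\begin{enumerate}
\item[(i)] If $J\equiv0$, then $u$ is invariant under all rotations about some axis.
\item[(ii)] If $J(\omega)\ne0$ and $w_i(\omega)=w'_i(\omega')$ for all $i$, then some $g\in\O(3)$ satisfies $g\omega=\omega'$ and $u'\circ g=u$.
\end{enumerate}
\end{lemma}

Write $\varphi=(w_1,w_2,\dots):X\to\R^{\mathbb N}$. The Funk transform is injective and equivariant on even functions, and one of $\pm g$ is a rotation. So under (S) the lemma gives
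\begin{equation}\label{eq:sep}
J(t,\cdot)\not\equiv0\ \text{ for all }t;\qquad
J(x)\ne0\ \text{ and }\ \varphi(x')=\varphi(x)\ \Longrightarrow\ x'=\pm x.
\end{equation}
By analyticity, $J\ne0$ almost everywhere.

\begin{lemma}\label{lem:intertwine}
Let $\cE$ satisfy \textup{(R)}, and let $\cE'$ have the same two moments. Suppose that $\cE'$ satisfies \textup{(R)} or that $|T'|\le|T|<\infty$. Then there is a surjective linear isometry $O:H\to H'$ such that
\[
O\Pi_\ell=\Pi_\ell O,\qquad OF_r=F'_r,\qquad O\big(k(\varphi)f\big)=k(\varphi')\,Of
\]
for all $\ell$, $r$, $f\in H$ and bounded Borel functions $k$.
\end{lemma}

\begin{proof}
By (R), the vectors $\Pi_\ell F_r$ span a dense subspace of $H_\ell$. By \eqref{eq:kam}, the rule $\Pi_\ell F_r\mapsto\Pi_\ell F'_r$ extends to an isometry $H_\ell\to H'_\ell$. It is onto, either by (R) for $\cE'$ or by comparing dimensions. Let $O$ be the direct sum. It intertwines the Laplacians and maps $H^\infty$ onto $(H')^\infty$.

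The operator $S=O^*B'O-B$ is symmetric and maps $H$ into $H^\infty$. By \eqref{eq:G}, $\langle F_r,SF_{r'}\rangle=0$ for all $r,r'$, so (R) gives $SF_{r'}=0$. Then $\langle Sf,F_{r'}\rangle=0$ for every $f\in H$, and (R) gives $S=0$. As $\gamma\to0$, the operators $B$ and $B'$ converge strongly to multiplication by $u$ and $u'$. Hence $O(uf)=u'Of$.

It follows that $O$ intertwines $w_1$ and $w_1'$. By \eqref{eq:comm} and induction, it intertwines every pair $w_i,w_i'$, first on $H^\infty$ and then on $H$ by density. This proves the last identity for polynomials $k$. The monotone class theorem extends it to bounded Borel functions.
\end{proof}

We also use the Lusin--Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \cite[\S15.A]{kechris}.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
(a) Take $O$ from Lemma~\ref{lem:intertwine}. It preserves parity. Since $F_0=1$, it satisfies $O1=1$ and preserves integrals.

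We first show that $O$ is multiplicative. By \eqref{eq:sep} and Lusin--Souslin, every bounded even function $e$ equals $k(\varphi)$ almost everywhere, for a bounded Borel $k$. Thus $Oe=k(\varphi')$ is bounded, and $O(ef)=(Oe)(Of)$ for all $f\in H$. Now let $f_1,f_2$ be bounded odd functions with bounded images. Then
\[
\langle Oe,O(f_1f_2)\rangle=\langle ef_1,f_2\rangle=\langle Oe,(Of_1)(Of_2)\rangle.
\]
The functions $Oe$ are dense in the even part of $H'$, so $O(f_1f_2)=(Of_1)(Of_2)$. Therefore the bounded functions with bounded image form an algebra on which $O$ is multiplicative.

Consider the countable family consisting of $u$ and the functions $\Pi_\ell F_r$ with $r$ rational. For a monomial $M$ in this family, put $I_M(t)=\int M(t,\omega)\,\der\omega$, that is, $I_M=\Pi_0M$. Then $OI_M=I'_M$. By multiplicativity, all joint moments of the bounded random variables $(I_M)$ under $\mu$ equal those of $(I'_M)$ under $\mu'$. So the two sequences have the same law.

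It remains to see that the sequence $(I_M(t))$ determines $[\Phi_t,\rho_t]$. Write $\Pi_1F_r(t,\omega)=\xi_r(t)\cdot\omega$. Let $N_t$ project onto the orthogonal complement of the vectors $\xi_r(t)$. For $v\in\R^3$, the function $(N_tv)\cdot\omega$ lies in $H_1$ and is orthogonal to all $F_r$. By (R), the $\xi_r(t)$ therefore span $\R^3$ for almost every $t$.

Take two conformations with the same sequence, one of which has this spanning property. The sequence determines the joint law of the family under uniform $\omega$, and in particular the Gram matrix of the $\xi_r$. After an orthogonal transformation, the two conformations thus have the same vectors $\xi_r$. Then $\omega$ is the same linear function of three members of the family in both cases. So the joint laws of $\omega$ and the family agree, which means that the functions in the family agree. Hence the potentials and the viewing densities agree. A second use of Lusin--Souslin shows that the laws of $[\Phi_t,\rho_t]$ and $[\Phi'_t,\rho'_t]$ coincide.

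(b) Suppose that $\rho_{t'}\circ g=\rho_t$ with $g\in\SO(3)$ and $(t',g)\ne(t,I)$. Define an orthogonal operator $\Omega$ on $H$ as follows. It fixes even functions, and it changes odd functions only over $t$ and $t'$. For odd $f$, let $(\Omega f)(t,\omega)=f(t,g\omega)$ if $t'=t$. If $t'\ne t$, let
\[
(\Omega f)(t,\omega)=\sqrt{\tfrac{\mu(t')}{\mu(t)}}\,f(t',g\omega),\qquad
(\Omega f)(t',\omega)=\sqrt{\tfrac{\mu(t)}{\mu(t')}}\,f(t,g^{-1}\omega).
\]
The same operation on the odd parts of the potentials gives $\Phi'$ with $F'_r=\Omega F_r$. The operator $\Omega$ commutes with every $\Pi_\ell$ and every $B_\psi$. So it preserves (R) and both moments.

If the conformational distributions agreed, then $\Phi'_t=\Phi_{t''}\circ g'$ for some $t''\in T$ and $g'\in\O(3)$. By (R), the $\Pi_\ell F_r$ span $H_\ell$, so $(\Omega f)(t,\omega)=f(t'',g'\omega)$ for all $f\in H_\ell$. For $\ell=2$ this forces $t''=t$ and $g'=\pm I$. For $\ell=1$ it then contradicts the definition of $\Omega$.
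\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Since $\Pi_\ell$ and $B_\psi$ preserve parity, the moments depend only on $\rho$ and the two displayed tensors. Conversely, suppose that the moments agree. By Lemma~\ref{lem:intertwine}, the continuous maps $\varphi$ and $\varphi'$ on $S^2$ have the same law, and hence the same range. By Lemma~\ref{lem:words} we may rotate $\cE'$ so that $\rho'=\rho$.

As in the proof above, $O$ now commutes with multiplication by all bounded even functions $e_1,e_2$ of $\omega$. So $\langle e_1F_r,\Pi_\ell(e_2F_{r'})\rangle$ is the same for both ensembles. For $\ell=0$ with the plus sign, and for $\ell=1$ with the minus sign, this number is
\[
(2\ell+1)\iint e_1(\omega)e_2(\omega')\,(\omega\cdot\omega')^\ell\int F_r^\pm(t,\omega)F_{r'}^\pm(t,\omega')\,\der\mu\,\der\omega\,\der\omega'.
\]
The kernel paired with $e_1\otimes e_2$ is even in each variable, so it is determined. By continuity, so are the inner integrals.
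\end{proof}

\section{Stability Analysis}\label{sec:stability}

We now return to noisy images and bound the error of the whole algorithm. The proofs are in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:stable}
Let $\cE$ satisfy \textup{(R$+$)} and \textup{(S)}. There are thresholds $q_*$, $m_*(q)$, $n_*(q,m)$ and a constant $C(q)$, depending on $\cE$ but not on $\sigma$, with the following property. If $q\ge q_*$, $m\ge m_*$, $n\ge n_*$ and
\[
N\ge(1+\sigma^4)\,n^{2m^8},
\]
then with probability at least $1-1/n$ the output of Section~\ref{sec:algorithm} is within $W_1$-distance $Cn^{-1/3}$ of the conformational distribution.
\end{theorem}

Fixing $q$ and $m$ and taking $n$ of order $\epsilon^{-3}$ gives error $\epsilon$ with $(1+\sigma^4)\,\mathrm{poly}(1/\epsilon)$ images and operations. The exponents are large and we have not optimized them. The theorem establishes polynomial complexity, and makes no claim about practical performance.

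The proof follows the steps of the algorithm. The next two lemmas are stated under the hypotheses of the theorem.

\begin{lemma}\label{lem:operator}
With probability at least $1-1/n$, for every $y$, the three quantities in \eqref{eq:local} differ entrywise by at most $L^{-1/2}$ from
\[
\int_X\theta_y,\qquad\int_X\theta_y\,\Xi^+,\qquad\int_X\theta_y\,\Xi^-(\Xi^-)^\T.
\]
\end{lemma}

\begin{lemma}\label{lem:lines}
Let $\nu$ be the law of $\Xi(x)$ under $\der\mu\,\der\omega$. On the event of Lemma~\ref{lem:operator}, $W_1(\wt\nu,\nu)\le h^c$. Also $|\mathbf a|\le n_1^C$ and $|\mathbf b|,|\mathbf f|\le n^C$ on the supports of both measures. Here $C,c$ depend only on $\cE$ and $q$.
\end{lemma}

For the lower bounds, call two ensembles \emph{indistinguishable} with $N=N(\sigma)$ images if the total variation distance between the laws of all $2N$ images tends to zero as $\sigma\to\infty$. This limits every estimator, whether or not it uses moments.

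\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] If $\cE$ satisfies \textup{(R$+$)} and \textup{(S)}, then another such ensemble, with a different conformational distribution, is indistinguishable from it whenever $N=o(\sigma^4)$.
\item[(b)] The two ensembles of Theorem~\ref{thm:unique}\textup{(b)} are indistinguishable whenever $N=o(\sigma^6)$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For radially independent ensembles with analytic, separated viewing densities, two second moments determine the full conformational distribution. With quantitative independence, they do so with polynomial complexity and the optimal dependence on the noise. A dependence of orientation on conformation is usually regarded as a nuisance. Here it is one of the effects that allow conformations to be told apart.

Several questions remain. Our argument obtains the Laplacian from the uniform dataset, and does not cover two unknown viewing distributions. For continuous ensembles we have proved that (S) is sufficient, but have not characterized all identifiable cases. It would also be useful to treat molecular symmetry and to find the best exponent in Theorem~\ref{thm:stable}.

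\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:moments}}

Under Haar measure, $\omega=Re_1$ is uniform, $e=Re_2$ is uniform on the perpendicular circle, and $Re_3=\omega\times e$. This gives the formula for $m^{(2)}$, and hence \eqref{eq:G}. Exchanging the two unit vectors at angle $\psi$ reverses the normal of their plane. Since $\rho_t$ is even, $B_\psi$ is symmetric. The substitution $(\omega,e)\mapsto(-\omega,-e)$ shows that it preserves parity. For $\rho\equiv1$, the Funk--Hecke formula gives $B_\psi=\sum_\ell P_\ell(\cos\psi)\Pi_\ell$. Orthogonality of the $P_\ell$ then gives \eqref{eq:kam}.

The definition shows that $\|B_\psi\|\le\|\rho\|_\infty$ and $\|B_\psi f-uf\|_\infty\le C\psi\|f\|_{\Lip}$. For each $t$, the operator $B$ has the kernel
\[
\frac{2\chi_\gamma(\psi)}{\sin\psi}\,\rho_t\Big(\frac{\omega\times\omega'}{\sin\psi}\Big),\qquad\psi=\arccos(\omega\cdot\omega').
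\]
It is supported in $\gamma\le\psi\le2\gamma<\pi$. So it is smooth in $(t,\omega,\omega')$, and its derivatives of any fixed order are at most $C\gamma^{-C}$. This gives the remaining claims.\qed

\subsection{Proof of Proposition~\ref{prop:generic}}

Each $\Psi_j$ has mass zero and is supported in the unit ball. Its Sobolev norm of order three has a finite second moment, so $\E\|\Psi_j\|_{C^1}<\infty$. The series therefore converges almost surely in $C^1$, jointly in $(t,\z)$.

Regard $T$ as a subset of the torus $\R^d/2\pi\Z^d$. We have $F_r=F_r^0+\eta\,\widehat\kappa(r)Z_r/r$ for $r>0$, where
\[
Z_r(t,\omega)=r\sum_j(1+|j|)^{-2d-2}\cas(j\cdot t)\,g_j(r\omega),\qquad
g_j(\xi)=\int\zeta(\z)\cas(\xi\cdot\z)\,\der W_j(\z).
\]
The field $g_j$ has covariance $k(|\xi-\xi'|)$, where $k(|\xi|)=\int\zeta^2\cos(\xi\cdot\z)\,\der\z$ decays rapidly. By the Funk--Hecke formula, the harmonic coefficients of $rg_j(r\,\cdot)$ are independent Gaussian processes in $r$. Substituting $y=|r\omega-r'\omega'|$ shows that in degree $\ell$ their covariance is
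\[
\Gamma_\ell(r,r')=\frac12\int_{|r-r'|}^{r+r'}k(y)\,P_\ell\Big(\frac{r^2+r'^2-y^2}{2rr'}\Big)\,y\,\der y.
\]
Since $|P_\ell|\le1$, we have $|\Gamma_\ell(r,r')|\le C/(1+|r-r'|)$. Since $|P_\ell'|\le\ell(\ell+1)/2$,
\[
\Gamma_\ell(r,r)=\frac12\int_0^\infty k(y)\,y\,\der y+O\Big(\frac{(\ell+1)^2}{r^2}\Big).
\]
By Fourier inversion in a plane, the first term equals $\pi\int\zeta(0,0,z)^2\,\der z>0$.

Let $\mathcal G$ be the Hilbert space of expansions $f=\sum f_{j\ell m}\cas(j\cdot t)Y_{\ell m}$ with norm given by
\[
\|f\|_{\mathcal G}^2=\sum(1+|j|)^{2d}(1+\ell)^{-4}f_{j\ell m}^2.
\]
By Cauchy--Schwarz, $\sup_t\|\Lambda^{-1}f(t,\cdot)\|_{L^2(S^2)}\le C\|f\|_{\mathcal G}$. The orthonormal coordinates of $Z_r$, indexed by $a=(j,\ell,m)$, are independent processes with covariances $\tau_a\Gamma_\ell$. Here $\tau_a=(1+|j|)^{-2d-4}(1+\ell)^{-4}$, and $\sum_a\tau_a<\infty$.

Consider the operator $\Sigma_K=K^{-1}\sum_{r=K+1}^{2K}Z_r\otimes Z_r$ on $\mathcal G$. By Isserlis' formula, its $(a,a')$ entry has variance at most
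\[
C\tau_a\tau_{a'}K^{-2}\sum_{r,r'}(1+|r-r'|)^{-2}\le C\tau_a\tau_{a'}/K.
\]
Sum over $a,a'$ and apply Markov's inequality and Borel--Cantelli. Almost surely, $\|\Sigma_K-\E\Sigma_K\|\le K^{-1/4}$ for all large powers of two $K$. The operator $\E\Sigma_K$ is diagonal and uniformly bounded. For large $K$, its entries with $\ell\le\sqrt K$ are at least $c\tau_a$.

Now let $\|f\|_{\Lip}\le1$, and extend $f$ to a Lipschitz function on the product of the torus and $S^2$. By Jackson's theorem, there is $f_0$ of degree at most $\ell_0$ in $t$ and in $\omega$, with $\|f-f_0\|_\infty\le C/\ell_0$. If $\ell_0\le\sqrt K$, then $f_0=(\E\Sigma_K)f_1$ with $\|f_1\|_{\mathcal G}\le C\ell_0^C$. Hence $\|f_0-\Sigma_Kf_1\|_{\mathcal G}\le C\ell_0^CK^{-1/4}$. Taking $\ell_0$ to be a small power of $K$ makes both errors at most $CK^{-c}$.

The vector $\Sigma_Kf_1$ is a combination of the $Z_r$. Its coefficients are polynomially bounded in $K$, because $\|Z_r\|_{\mathcal G}^2\le K\|\Sigma_K\|$. Substitute $Z_r=r(F_r-F^0_r)/(\eta\widehat\kappa(r))$. The coefficients remain polynomially bounded, and the terms $F_r^0$ can be dropped, since $\|F_r^0\|_\infty$ decays faster than any power of $r$. All radii used are integers in $(K,2K]$. For a general grid $\cR_{K'}$, take the largest power of two $K\le K'/2$. Small $K'$ are absorbed in the constant. This proves (R$+$) with $s=1$.\qed

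\section{Proofs for Section~\ref{sec:unique}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:words}}

Since $u\ge0$, the function $w=w_1$ determines $u$ pointwise.

(i) We may assume that $w$ is not constant. Let $z(s)$ be an arclength parametrization of a component of a regular level set. Let $\mathbf n(s)=\nabla w/|\nabla w|$ be its unit normal. Both are analytic and periodic, and $\mathbf n'=-kz'$, where $k(s)$ is the geodesic curvature. Put
\[
E(s,\tau)=\cos\tau\,z(s)+\sin\tau\,\mathbf n(s).
\]
Because $J\equiv0$, the function $|\nabla w|^2$ is a function of $w$ near $z(0)$. So some function of $w$ has a gradient of length one there, and the gradient lines of such a function are unit-speed geodesics. It follows that $w(E(s,\tau))=f(\tau)$ near $(0,0)$, where $f(\tau)=w(E(0,\tau))$. By analyticity this holds on all of $\R^2$. Also $f'(0)\ne0$.

The vector $\partial_\tau E$ has length one and is orthogonal to $\partial_sE=(\cos\tau-k\sin\tau)z'$. Hence
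\[
\nabla w(E(s,\tau))=f'(\tau)\,\partial_\tau E(s,\tau)
\]
wherever $\partial_sE\ne0$, and everywhere by continuity. Differentiate this identity of $\R^3$-valued functions with respect to $s$. Evaluate at $\tau(s)=\operatorname{arccot}k(s)\in(0,\pi)$, where $\partial_sE=0$. The result is
\[
0=-f'(\tau(s))\,z'(s)/\sin\tau(s).
\]
The zeros of $f'$ are isolated, so $\tau(s)$ is constant. Therefore $k$ is constant and $z$ is a circle. The map $E$ is then onto $S^2$, and a shift of $s$ is a rotation about the axis of the circle. So $w$ is invariant under these rotations.

(ii) Let $E(a,b)$ be the point reached from $\omega$ by flowing along $\nabla w_2$ for time $b$, and then along $\nabla w_1$ for time $a$. Define $E'$ in the same way from $\omega'$ and $u'$. Since $J'(\omega')=J(\omega)\ne0$, both maps are analytic charts near $(0,0)$.

The derivative of a word along $\nabla w_1$ or $\nabla w_2$ is again a word. Thus each partial derivative of $w_i\circ E$ at the origin is the value of a word at $\omega$. It equals the corresponding derivative of $w'_i\circ E'$. By analyticity, $\iota=E'\circ E^{-1}$ satisfies $w'_i\circ\iota=w_i$ near $\omega$, for $i\le4$.

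The pairs $(w_1,w_2)$ and $(w_1',w_2')$ are local coordinates in which $\iota$ is the identity. In these coordinates the inverse metric is $\left(\begin{smallmatrix}w_2&w_3\\w_3&w_4\end{smallmatrix}\right)$, or its primed version. So $\iota$ is a local isometry of $S^2$, and hence the restriction of some $g\in\O(3)$. The identity $w_1'\circ g=w_1$ extends to the sphere by analyticity.\qed

\section{Proofs for Section~\ref{sec:stability}}\label{app:C}

In the first three subsections, $C$ and $c$ depend only on $\cE$ and $q$, and $q\ge\max\{s,4\}$. Since $n_{j+1}=n_j^m$, with $n_0=n$, any fixed inequality $Cn_j^C\le n_{j+1}^c$ holds once $m$ and $n$ are large. We use finitely many such inequalities without further comment.

\subsection{Proof of Lemma~\ref{lem:operator}}

\paragraph{Coordinates.}
Define $A:\R^{\cR_K}\to H$ by $A\alpha=\sum_r\alpha_rF_r$. Then $C_\ell=A^*\Pi_\ell A$ and $G=A^*BA$. The rule $\Pi_\ell A\alpha\mapsto C_\ell^{1/2}\alpha$ is an isometry on the range of $\Pi_\ell A$. Extend it by the identity on the orthogonal complement $N_\ell$ of that range in $H_\ell$. This gives an isometry
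\[
V:H\to\mathcal K=\bigoplus_{\ell\ge0}\big(\R^{\cR_K}\oplus N_\ell\big),\qquad VA=(C_\ell^{1/2})_{\ell\ge0}.
\]
Extend $D$ and $D_L$ to $\mathcal K$ by the same blockwise formulas, so that $V\Delta=DV$. Extend $\wt A$ and $\wt U$ by zero. The finite-dimensional space used by the algorithm reduces all the resulting operators, so the numbers \eqref{eq:local} are unchanged. We complexify when needed.

\paragraph{Sampling error.}
For $\ell\le K^2$ and radii in $\cR_K$, the weights and integrands in \eqref{eq:kam} and \eqref{eq:G} have Lipschitz norm at most $K^C$. The standard deviation of each estimated moment is at most $C/n_8$. Symmetrizing and taking positive parts do not increase Frobenius errors. Hence
\[
\E\Big[\|\wt G-G\|_F+\sum_{\ell\le K^2}\|\wt C_\ell-C_\ell\|_F\Big]\le K^C/n_8.
\]
By Markov's inequality, the sum is at most $n_8^{-1/2}$ with probability at least $1-1/n$. We work on this event.

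Taylor expansion in \eqref{eq:shell} shows that $F_r$ is within $CK^{K^2}/(K^2)!$ of a polynomial of degree at most $K^2$ in $\omega$. Thus $\sum_{\ell>K^2}\|C_\ell\|\le e^{-K}$. For positive semidefinite matrices, $\|M^{1/2}-M'^{1/2}\|^2\le\|M-M'\|$. For large $n$ we conclude that
\begin{equation}\label{eq:Aerr}
\|\wt A-VA\|\le2n_8^{-1/4}.
\end{equation}

\paragraph{The operator $\wt U$.}
Let $A_q=\Lambda^{-q}A$ and $Q=A_q(A_q^*A_q+\lambda I)^{-1}A_q^*$. Then $0\le Q\le I$ and $\|(I-Q)A_q\|\le\sqrt\lambda$. By (R$+$),
\begin{equation}\label{eq:Q}
\|(I-Q)\Lambda^{-q}f\|\le C\big(K^{-c}+K^C\sqrt\lambda\big)\|f\|_{\Lip}\le CK^{-c}\|f\|_{\Lip}.
\end{equation}
With $VA$ and $G$ in place of $\wt A$ and $\wt G$, formula \eqref{eq:U} gives $VU_0V^*$, where
\[
U_0=\Lambda^{-q}Q\,(\Lambda^qB\Lambda^q)\,Q\Lambda^{-q}.
\]
The inverses in these formulas have norm at most $1/\lambda$. So $\|\wt U-VU_0V^*\|\le(K/\lambda)^Cn_8^{-1/4}\le\gamma$. Next,
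\[
U_0f-Bf=\Lambda^{-q}Q(\Lambda^qB\Lambda^q)(Q-I)\Lambda^{-q}f+\Lambda^{-q}(Q-I)\Lambda^{-q}(\Lambda^{2q}Bf).
\]
By \eqref{eq:smoothing} and \eqref{eq:Q}, this has norm at most $C\gamma^{-C}K^{-c}\|f\|_{\Lip}\le\gamma\|f\|_{\Lip}$. With Proposition~\ref{prop:moments} we obtain
\[
\|\wt UVf-V(uf)\|\le C\gamma\|f\|_{\Lip}.
\]
The symmetric operator $\wt U$ satisfies $\|(\wt U\pm\ii)^{-1}\|\le1$, and
\[
(\wt U\pm\ii)^{-1}V-V(u\pm\ii)^{-1}=(\wt U\pm\ii)^{-1}(Vu-\wt UV)(u\pm\ii)^{-1}.
\]
Subtracting the two cases gives
\begin{equation}\label{eq:W1}
\|\wt W_1Vf-V(w_1f)\|\le C\gamma\|f\|_{\Lip},\qquad\|\wt W_1\|\le1.
\end{equation}

\paragraph{The words.}
Let $\|f\|_p$ be the sum of the Lipschitz norms of the derivatives of $f$, up to order $p$, along the three rotation fields of $S^2$. By \eqref{eq:comm}, each $w_i$ with $i\le q$ is a fixed noncommutative polynomial in $w_1$ and $\Delta$. Let $k$ bound the degree of these polynomials in $\Delta$. The matrix $\wt W_i$ is the same polynomial in $\wt W_1$ and $D_L$. We have $\|D_L\|\le2L^2$ and
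\[
\|(D_LV-V\Delta)f\|\le L^{-2k-2}\|\Delta^{k+2}f\|.
\]
Apply to each monomial the telescoping identity
\begin{equation}\label{eq:tele}
\wt S_1\cdots\wt S_jV-VS_1\cdots S_j=\sum_{a=1}^j\wt S_1\cdots\wt S_{a-1}(\wt S_aV-VS_a)S_{a+1}\cdots S_j.
\end{equation}
With \eqref{eq:W1}, this yields, for some $p$ depending only on $q$,
\begin{equation}\label{eq:Wi}
\|\wt W_iVf-V(w_if)\|\le CL^{2k}(\gamma+L^{-2k-2})\|f\|_p\le CL^{-1}\|f\|_p.
\end{equation}

\paragraph{The localizers.}
Duhamel's formula states that
\[
e^{\ii\tau\wt W_i}V-Ve^{\ii\tau w_i}=\ii\int_0^\tau e^{\ii(\tau-\tau')\wt W_i}(\wt W_iV-Vw_i)e^{\ii\tau'w_i}\,\der\tau'.
\]
The first factor in the integral is unitary, and $\|e^{\ii\tau'w_i}f\|_p\le C(1+|\tau'|)^{p+1}\|f\|_p$. Write $\theta((\cdot-y_i)/h)$ as a Fourier integral and use \eqref{eq:Wi}. Each factor of $\wt\Theta_y$ then approximates the corresponding factor of $\theta_y$ with error at most $Ch^{-p-2}L^{-1}\|f\|_p$. The factors of $\wt\Theta_y$ are contractions, so \eqref{eq:tele} gives
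\[
\|\wt\Theta_yVf-V(\theta_yf)\|\le h^{-C}L^{-1}\|f\|_p.
\]
Finally, let $f$ be $1$ or a coordinate of $\Xi^\pm$. Then $\|f\|\le C$ and $\|f\|_p\le n_1^C$. By \eqref{eq:Aerr}, the vector representing $f$ is within $2n_8^{-1/4}$ of $Vf$. Since $V$ preserves inner products, each entry in \eqref{eq:local} has error at most $n_1^Ch^{-C}L^{-1}+Cn_8^{-1/4}\le L^{-1/2}$.\qed

\subsection{Proof of Lemma~\ref{lem:lines}}

\paragraph{Quantitative separation.}
We use three standard facts.
\begin{enumerate}
\item The germs of real-analytic functions along a compact semianalytic set form a Noetherian ring \cite{frisch}.
\item If $f_1,f_2$ are analytic near such a set and $f_1$ vanishes wherever $f_2$ does on it, then $|f_1|\le C|f_2|^c$ there. This is {\L}ojasiewicz's inequality \cite[Theorem~6.4]{bm}.
\item If $|f^{(k)}|\ge1$ on an interval, with $k\ge1$, then $\{|f|\le\tau\}$ has length at most $C(k)\tau^{1/k}$ \cite{ccw}.
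\end{enumerate}
By the first fact, the ideal generated by all the functions $w_i(x)-w_i(x')$ on $X\times X$ is generated by those with $i\le q_*$, for some $q_*$. Put $\delta(x,x')^2=|t-t'|^2+1-(\omega\cdot\omega')^2$. For $q\ge q_*$, the second fact and \eqref{eq:sep} give
\begin{equation}\label{eq:loj}
J(x)\,\delta(x,x')^2\le C\Big(\sum_{i\le q}(w_i(x)-w_i(x'))^2\Big)^c.
\end{equation}
At each point of $X$, some derivative of $J(t,\cdot)$ along a coordinate of a suitable chart is nonzero, since $J(t,\cdot)$ is analytic and not identically zero. That derivative stays away from zero on a neighborhood in $X$. Compactness, the third fact and Fubini's theorem then give
\begin{equation}\label{eq:sublevel}
\mathbb P\big(J(x)\le\tau\big)\le C\tau^c\qquad\text{for }x\sim\der\mu\,\der\omega.
\end{equation}

\paragraph{Conditional expectations.}
For small $h$ we have $\sum_y\theta_y=1$. Draw $x$, and then draw $Y$ with $\mathbb P(Y=y\mid x)=\theta_y(x)$. Given $Y$, let $x'$ be a conditionally independent copy of $x$. Then $|w_i(x)-w_i(x')|\le2h$ for $i\le q$, so $J(x)\delta(x,x')^2\le Ch^c$ by \eqref{eq:loj}. Splitting according to whether $J(x)\le h^{c/2}$ and using \eqref{eq:sublevel}, we get $\E\,\delta(x,x')\le Ch^c$ with a smaller $c$.

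The functions $\Xi^+$ and $\Xi^-(\Xi^-)^\T$ are even and have Lipschitz norm at most $n_1^C$. If $S$ denotes either one, then
\begin{equation}\label{eq:cond}
\E\big|S(x)-\E[S\mid Y]\big|\le\E|S(x)-S(x')|\le n_1^Ch^c.
\end{equation}
There are at most $Ch^{-2q}$ points $y$. By Lemma~\ref{lem:operator}, the discarded ones have total probability at most $Ch$. The normalized masses $\wt p_y$ of the others are within $Ch$ of the law of $Y$ in total variation. For these $y$, the quotients $\wt v_y/\wt p_y$ and $\wt M_y/\wt p_y$ are within $h$ of the two conditional expectations given $Y=y$. This also gives the stated bounds on the atoms, because the $\mathbf a$-component of $\Xi^-$ is zero.

\paragraph{The coupling.}
For any vectors $o$ and $o'$,
\[
\min_\pm|o\mp o'|^2\le|o-o'|\,|o+o'|\le\sqrt2\,\|oo^\T-o'o'^\T\|_F.
\]
By the definition of a best factor,
\[
\|\wt o_y\wt o_y^\T-\Xi^-(\Xi^-)^\T\|_F\le2\|\wt M_y/\wt p_y-\Xi^-(\Xi^-)^\T\|_F.
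\]
Given $x$ and a retained $Y$, choose the sign for which $\pm\wt o_Y$ is nearer to $\Xi^-(x)$, and break ties with a fair coin. Conditionally on $Y$ this sign is uniform, because $\theta_Y$ is even and $\Xi^-$ is odd. So the point $\wt v_Y/\wt p_Y\pm\wt o_Y$ has law $\wt\nu$ up to an error $Ch$ in total variation. By \eqref{eq:cond} and Jensen's inequality, its mean distance from $\Xi(x)$ is at most $n_1^Ch^{c/2}$. The total variation error adds at most $n_1^Ch$. Decreasing $c$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:stable}}

We first draw two consequences of (R$+$). Apply it on $\cR_{n_1}$ to the function $t'\mapsto|t'-t|$, and project onto $H_0$. Comparing the values at $t'$ and $t$ gives
\begin{equation}\label{eq:label}
|t'-t|\le Cn_1^{-c}+n_1^C\,|\mathbf a(t')-\mathbf a(t)|.
\end{equation}
Apply it on $\cR_n$ to $e\cdot\omega$, for a unit vector $e$, and project onto $H_1$. This gives $|e-b_t^\T\alpha|\le1/2$ with $|\alpha|\le n^C$. Then $|b_te|\,|\alpha|\ge1/2$, so
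\begin{equation}\label{eq:dipole}
\sigma_{\min}(b_t)\ge n^{-C}\qquad\text{for all }t.
\end{equation}

By Lemma~\ref{lem:lines}, we can couple $x=(t,\omega)$ with an atom of $\wt\nu$ at mean distance at most $h^c$ from $\Xi(x)$. Call the pair \emph{typical} if this distance is at most $\beta/4$ and the ball of radius $\beta^2$ about $t$ has $\mu$-measure at least $\beta^{2d+1}$. Cover $[0,1]^d$ by $C\beta^{-2d}$ cubes of diameter $\beta^2$, and use Markov's inequality. This shows that atypical pairs have probability at most $C\beta$. Every output volume has norm at most $Cn^{3/2}$, so these pairs contribute at most $1/n$ to the Wasserstein error.

Fix a typical pair, and let $\mathbf a_0$ be the first component of its atom. The map $\mathbf a$ is $n_1^C$-Lipschitz. So the weight $(1-|\mathbf a(t')-\mathbf a_0|/\beta)_+$ is at least $1/2$ on the ball about $t$, and its integral is at least $\beta^{2d+1}/2$. The weight is a $\beta^{-1}$-Lipschitz function of $\mathbf a$. Testing against Lipschitz functions, we find that the reweighted versions of $\wt\nu$ and $\nu$ are within $W_1$-distance $\beta^{-C}h^c\le\beta$.

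Under the reweighted $\nu$, the direction $\omega'$ is uniform and independent of the conformation $t'$. Moreover $|\mathbf a(t')-\mathbf a(t)|\le2\beta$, so $|t'-t|\le Cn_1^{-c}$ by \eqref{eq:label}. Consequently the law of $(\mathbf b,\mathbf f)$ under $\E_0$ is within $W_1$-distance $\epsilon_1=n_1^{-c}$, for a smaller $c$, of the law of
\[
\big(b_t\omega',\,(F_r(t,\omega'))_{r\in\cR_n}\big),\qquad\omega'\text{ uniform}.
\]
It follows that $3\,\E_0[\mathbf b\mathbf b^\T]$, and hence $\wt b\,\wt b^\T$, is within $n^C\epsilon_1$ of $b_tb_t^\T$. By \cite[Lemma~5.4]{tu}, some $g\in\O(3)$ satisfies
\[
\|\wt b-b_tg\|_F\le2\,\|\wt b\,\wt b^\T-b_tb_t^\T\|_F/\sigma_{\min}(b_t).
\]
With \eqref{eq:dipole}, this gives $\|\wt b^\dagger-g^\T b_t^\dagger\|\le n^C\epsilon_1$.

The numerator and denominator of \eqref{eq:output} are therefore within $n^C\epsilon_1$ of
\[
\int F_r(t,\omega')\,(1-n^2|g^\T\omega'-\omega|)_+\,\der\omega'
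\qquad\text{and}\qquad
\int(1-n^2|g^\T\omega'-\omega|)_+\,\der\omega'\ge cn^{-4},
\]
uniformly in $r\in\cR_n$ and $\omega\in S^2$. Since $F_r(t,\cdot)$ is $Cn$-Lipschitz, $|\wt F(r,\omega)-F_r(t,g\omega)|\le C/n$. Rounding the radius adds another $C/n$.

The function $F_r(t,g\omega)$ is the Hartley transform of $\Phi_t\circ g$. On the ball of radius $n^{1/3}$, the $L^2$ error is thus at most $Cn^{-1/2}$. Outside the ball it is at most $Cn^{-1/3}$, because $\Phi_t$ has a uniformly bounded gradient in $L^2(\R^3)$. Plancherel's theorem completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the standard moment expansion of the $\chi^2$ divergence \cite{aps,brw}. Let $\pi$ and $\pi'$ be laws of clean images whose moments agree up to order $k\ge1$. Subtract their common mean, and let $M$ bound the $L^2$ norms of the centered images. Let $p$ and $p'$ be the densities of the noisy images with respect to pure noise. Jensen's inequality gives $p\ge e^{-M^2/2\sigma^2}$. Under pure noise,
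\[
\E(p-p')^2=\iint e^{\langle I,I'\rangle/\sigma^2}\,\der(\pi-\pi')(I)\,\der(\pi-\pi')(I')\le4\sum_{j>k}\frac{M^{2j}}{j!\,\sigma^{2j}}.
\]
For $\sigma\ge1$, the $\chi^2$ divergence of one image is therefore at most $C\sigma^{-2k-2}$. If the moments agree to order $k$ in both datasets, tensorization shows that the ensembles are indistinguishable for $N=o(\sigma^{2k+2})$. Taking $k=2$ proves (b).

For (a), let $\Phi'_t=\Phi_t^++2\Phi_t^-$, with the same $T$, $\mu$ and $\rho$. Then (S) is unchanged, and (R$+$) holds because $F_r=(3F'_r+F'_{-r})/4$. The mean images depend only on the even parts, since $B_\psi$ preserves parity. So the bound applies with $k=1$. The conformational distributions differ, because $\int\|\Phi_t^-\|^2\,\der\mu$ is positive by (R) and has been multiplied by four.\qed

\end{document}
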